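# A Free Lunch for Every Design and Every Norm: Square-Root Estimation to Pivotal Precision with Nearly Linear Work and a Penalty Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Square-root estimators are tuned at a pivotal level, which depends on the design and the penalty norm but not on the noise variance. Existing guarantees for computing them quickly require a well-conditioned design or a norm with special geometry. We show that neither is needed at pivotal precision. For every $n\times d$ design, every norm and every response, we solve the optimality conditions to within $\varepsilon$ times the pivotal level, up to an additive error that enters the cost only logarithmically. The algorithm uses $\tilde O(nd/\varepsilon^2)$ arithmetic operations and $\tilde O(n/\varepsilon^2)$ calls to a data-free oracle, which approximately minimizes a linear function plus the penalty over a norm ball. Under the usual statistical conditions, the output has the usual error bounds. The main tool is a multigrid cycle that halves the feasible set and the number of sketched observations together. We extend the result to convex Lipschitz losses under a condition on subsamples, which Gaussian designs with any covariance satisfy at the pivotal level up to a logarithm.

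## 1 Introduction

Consider the linear model $y=X\theta^*+\xi$, with design $X\in\mathbb R^{n\times d}$ and noise $\xi$ of unknown variance. A square-root estimator minimizes

$$F(\theta)=\frac1{\sqrt n}\|y-X\theta\|_2+P(\theta).\tag{1.1}$$

The choice $P=\lambda\|\cdot\|_1$ gives SQRT-Lasso (Belloni et al., 2011). Other norms $\|\cdot\|$ encode group sparsity, low rank or combinatorial structure (Stucky and van de Geer, 2017). Statistical theory asks that $\lambda$ dominate the dual norm of the score. For Gaussian noise, this makes $\lambda$ at least of the order of the *pivotal level*

$$\lambda_{\rm piv}=\frac1n\,\mathbb E\|X^\top g\|_*,\qquad g\sim N(0,I_n).\tag{1.2}$$

The price of not knowing the variance is a nonsmooth loss. Li et al. (2016) asked whether this costs any computation. For SQRT-Lasso they proved that a pathwise proximal method converges linearly after an initial sublinear phase. Like Agarwal et al. (2012) and Xiao and Zhang (2013), they assume restricted strong convexity and restricted smoothness. These assumptions are stronger than estimation needs. For equicorrelated covariates, for example, the largest sparse eigenvalue grows linearly with the sparsity level.

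We prove that at pivotal precision no assumption on the design is needed. For every $X$, $y$ and norm, and every nonnegative convex $P$ with $P(0)=0$, we compute $\hat\theta$ such that

$$F(\hat\theta)\le F(\theta)+\max\{\varepsilon\lambda_{\rm piv}\|\theta-\hat\theta\|,\ \delta F(0)\}\quad\text{for all }\theta.\tag{1.3}$$

This takes $\tilde O(nd/\varepsilon^2)$ operations and $\tilde O(n/\varepsilon^2)$ calls to the penalty oracle of Definition 2.1, which does not involve the data. For constant $\varepsilon$, the operation count is that of polylogarithmically many gradient evaluations.

The result rests on two observations.

(I) A sketch of $X$ with $m$ rows is restricted strongly convex and smooth *relative to $X$*, whatever $X$ is. The tolerance is $n\lambda_{\rm piv}^2/m$ up to logarithms. One Gaussian width thus controls both the tuning parameter and the sketching error.

(II) A problem on a convex set can be replaced by two problems on half-size copies of the set, each with half as many rows. After $L$ levels of this recursion, the guaranteed progress has fallen by a factor of order $L$, rather than exponentially in $L$.

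There are two implications. (I) Whenever the oracle is cheap, the standard fast statistical rates are available in nearly linear time under statistical assumptions alone. (II) For every norm and every $\lambda\ge\lambda_{\rm piv}$, problem (1.1) with $P=\lambda\|\cdot\|$ has a $(1+\varepsilon)$-approximation scheme of the same cost, whose oracle only maximizes linear functions over the unit ball. As an extension, we treat quantile, absolute and hinge losses under a condition on subsamples of the design.

**Earlier work.** Oymak et al. (2018b) obtain fast convergence for general penalties, but for isotropic random designs. Kelner et al. (2022) obtain nearly linear time for sparse recovery when the design contains a hidden restricted isometry.

For arbitrary designs and norms, the conditional gradient bound (Jaggi, 2013) allows order $n$ passes over the data at pivotal precision. The variance-reduced bound of Beznosikov et al. (2024) gives no fewer than order $\sqrt n$ passes. Accelerated variance reduction (Allen-Zhu, 2017) needs a mirror map suited to the norm, and its bounds depend on individual row norms.

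For the $\ell_1$ norm, our inner problem is essentially an $\ell_2$–$\ell_1$ matrix game. When $d\ge n$, Clarkson et al. (2012) and Carmon et al. (2019) already solve such games to this precision in nearly linear time, the latter with a better dependence on $\varepsilon$. We claim no faster inner solver in that case. To our knowledge, no earlier bound of this kind covers all norms and all designs.

Our method borrows several devices. A single level is an iterative Hessian sketch (Pilanci and Wainwright, 2016). Recursive coarse models appear in multigrid optimization (Nash, 2000) and multilevel preconditioning (Dereziński et al., 2024). Contracted feasible sets appear in Doikov and Nesterov (2023), and a binary tree of gradient corrections in Asi et al. (2021). Our outer loop is related to recursive regularization (Allen-Zhu, 2018). Observation (I) follows from a theorem of Oymak et al. (2018a).

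**Notations.** We fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual $\|\cdot\|_*$. The rows of $X\neq0$ are $x_i^\top$, and $A=X/\sqrt n$. We write

$$w=\mathbb E\|A^\top g\|_*=\sqrt n\,\lambda_{\rm piv},\qquad b=\max_{\|v\|\le1}\|Av\|_2 .$$

Since $w\ge\mathbb E|\langle g,Av\rangle|$ whenever $\|v\|\le1$, we have $b\le\sqrt{\pi/2}\,w$. The algorithm takes $w$ and $b$ as inputs. Any upper bounds with $b\le2w$ may replace them throughout. The penalty $P:\mathbb R^d\to[0,\infty]$ is convex with $P(0)=0$. The letter $C$ denotes absolute constants and $p$ a failure probability. The notation $\tilde O$ hides powers of logarithms of $n$, $d$, $1/\delta$, $1/p$ and the ratios shown in the bound. Arithmetic is exact. All proofs are in the appendices.

## 2 Algorithm

We access the penalty through an analogue of the shrinkage step.

**Definition 2.1.** A *penalty oracle of accuracy $\zeta$* takes $g\in\mathbb R^d$, $c\in\operatorname{dom}P$ and $R>0$. It returns a point that minimizes $\langle g,v\rangle+P(v)$ over $\|v-c\|\le R$ to within $\zeta R$. Evaluations of $P$ also count as calls.

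The algorithm has three components.

(I) **Variational Smoothing.** Let $r(\theta)=\|y-X\theta\|_2/\sqrt n$. As in Sun and Zhang (2012), we use the jointly convex function

$$J(\theta,\sigma)=\frac{r(\theta)^2}{2\sigma}+\frac\sigma2+P(\theta)\ \ge\ F(\theta).$$

Minimizing $J$ over $\sigma\ge\mu$ gives at most $F(\theta)+\mu/2$. A ternary search over $\sigma$, specified in Appendix D, reduces the minimization of $F$ on a ball to a few least squares problems.

(II) **The Multilevel Cycle.** Each least squares problem has the form

$$\min_\theta\ f(\theta)+\Psi(\theta),\qquad f(\theta)=\tfrac12\|A\theta\|_2^2+\langle a,\theta\rangle,\tag{2.1}$$

where $\Psi$ is convex, is bounded below and has bounded domain. Let $\mathrm{Lin}(g)$ return an approximate minimizer of $\langle g,v\rangle+\Psi(v)$.

Given a precision $\alpha>0$, let $L$ be the least positive integer with $2^L\ge8L(L+2)b^2/\alpha$. Set

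$$\tau=\frac{\alpha}{8L(L+2)},\qquad t_\ell=2^{\ell-L},\qquad \beta=\frac1{8L+1},\qquad q=\frac{1+\beta}{1-\beta}=1+\frac1{4L}.$$

Note that $q^{2L}<2$. Let $B_L=A$ and $B_0=0$. For $0<\ell<L$, let $B_\ell=S_\ell A$, where $S_\ell$ is a subsampled randomized Hadamard matrix (Appendix B) whose number of rows is

$$m_\ell=\Big\lceil C\,\frac{w^2t_\ell}{\beta\tau}\log^4(2n)\log^2\frac{L(2+b^2/\tau)}p\Big\rceil .$$

If $m_\ell\ge n$, take $B_\ell=A$ instead. The model at level $L$ is $f$. The *coarsening* of a level-$\ell$ model $f$ at a point $z$ is the level-$(\ell-1)$ model

$$\tilde f(z+v)=f(z)+\langle\nabla f(z),v\rangle+\tfrac12q^{L-\ell+1}\|B_{\ell-1}v\|_2^2.\tag{2.2}$$

Models at level $0$ are affine.

> **Algorithm 1:** $\mathrm{Cycle}(\ell,f,c,z)$, which works on the set $c+t_\ell\operatorname{dom}\Psi$ containing $z$.
>
> **If** $\ell=0$: **Return** $c+t_0\,\mathrm{Lin}(\nabla f)$.
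>
> **Repeat twice:** let $\tilde f$ be the coarsening of $f$ at $z$, and set $z\leftarrow\mathrm{Cycle}(\ell-1,\tilde f,(c+z)/2,z)$.
>
> **Return** $z$.

The *multilevel solver* starts from $z=\mathrm{Lin}(\nabla f(z_0))$ for any $z_0\in\operatorname{dom}\Psi$. It then applies $z\leftarrow\mathrm{Cycle}(L,f,0,z)$ a total of $\lceil(L+2)\log(1+b^2/\alpha)\rceil$ times.

(III) **Pathwise Optimization.** Our path runs over decreasing radii, and the penalty stays fixed. If $F(0)=0$, we return $0$.

> **Algorithm 2:** Pathwise scheme with tolerance $\gamma>0$ and $\delta\in(0,1)$.
>
> **Initialize:** $N=\lceil\log_2(2/\delta)\rceil$, $\nu=\gamma/(2N)$, $\theta_0=0$, $R_k=2^{1-k}F(0)/\gamma$, $\gamma_k=\gamma/2+k\nu$.
>
> **For** $k=1,\dots,N$:
>
> 1. Find $\theta'$ that minimizes $F$ over $\|\theta-\theta_{k-1}\|\le R_k$ to within $\nu R_k$.
> 2. Set $\theta_k=\theta'$ if $F(\theta')\le F(\theta_{k-1})-\gamma_{k-1}R_k$. Otherwise set $\theta_k=\theta_{k-1}$.
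>
> **Return** $\hat\theta=\theta_N$.

Step 1 uses components (I) and (II) with $\alpha=\nu^2/72$. The sketches are drawn once and reused in every stage.

## 3 Computational and Statistical Analysis

We first define the notion of solution and the property required of the sketches.

**Definition 3.1.** A point $\hat\theta$ is a *$(\gamma,\delta)$-solution* if $F(\hat\theta)\le F(\theta)+\max\{\gamma\|\theta-\hat\theta\|,\delta F(0)\}$ for all $\theta$.

For $\delta=0$, this says that $F$ has a subgradient at $\hat\theta$ of dual norm at most $\gamma$. For the $\ell_1$ norm, that is the approximate KKT condition used by Li et al. (2016).

**Definition 3.2.** The sketches are *faithful* if, for all $0\le\ell\le L$ and all $v\in\mathbb R^d$,

$$\big|\|B_\ell v\|_2^2-\|Av\|_2^2\big|\le\beta\|Av\|_2^2+\frac{\tau}{t_\ell}\|v\|^2.\tag{3.1}$$

This is restricted strong convexity and smoothness with $\|Av\|_2$ in place of $\|v\|_2$. After this change, the condition no longer restricts the design.

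**Lemma 3.3.** For every design and every norm, the sketches are faithful with probability at least $1-p$. They can be formed in $\tilde O(nd)$ operations.

### 3.1 Computational Theory

**Theorem 3.4.** Suppose that the sketches are faithful, that $\operatorname{dom}\Psi$ has diameter at most $R$ in $\|\cdot\|$, and that $\mathrm{Lin}$ has additive error at most $\chi$. Then the multilevel solver solves (2.1) to within $\alpha R^2+(L+3)\chi$. It uses $\tilde O(nd+dw^2/\alpha)$ operations and $\tilde O(1+b^2/\alpha)$ calls to $\mathrm{Lin}$.

This covers least squares over any convex body $\mathcal K$: take the norm with unit ball $\mathcal K-\mathcal K$, so that $w$ is twice the Gaussian width of $A\mathcal K$. Up to logarithms, the number of oracle calls is that of the conditional gradient method, which spends $nd$ operations on each call.

Our main result is the following.

**Theorem 3.5.** Fix any design, any norm, $\gamma>0$ and $\delta,p\in(0,1)$. With probability at least $1-p$, simultaneously for all $y$ and $P$, Algorithm 2 returns a $(\gamma,\delta)$-solution. It uses

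$$\tilde O\big(nd\,(1+\lambda_{\rm piv}^2/\gamma^2)\big)\ \text{operations}\qquad\text{and}\qquad\tilde O(1+b^2/\gamma^2)\ \text{calls}$$

to a penalty oracle of accuracy $\zeta=\gamma/(12N(L+3))$. In particular, for $\varepsilon\in(0,1]$ it attains (1.3) with $\tilde O(nd/\varepsilon^2)$ operations and $\tilde O(n/\varepsilon^2)$ calls.

The theorem assumes no statistical model. It holds even when the optimal residual is zero, where the loss is not differentiable. If only the objective value matters, a simpler oracle suffices.

**Corollary 3.6.** Let $P=\lambda\|\cdot\|$ with $\lambda\ge\lambda_{\rm piv}$, and let $\varepsilon\in(0,1]$. With probability at least $1-p$, one can find $\hat\theta$ with $F(\hat\theta)\le(1+\varepsilon)\min F$. This takes $\tilde O(nd/\varepsilon^2)$ operations and $\tilde O(n/\varepsilon^2)$ maximizations of linear functions over the unit ball. Each maximization may have additive error $\varepsilon\lambda$ divided by a logarithmic factor.

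### 3.2 Statistical Theory

We next check that a tolerance proportional to $\lambda$ suffices for estimation. Let $y=X\theta^*+\xi$ and $\bar\sigma=\|\xi\|_2/\sqrt n$. Let $\lambda_\xi=\|X^\top\xi\|_*/(\sqrt n\|\xi\|_2)$, with $\lambda_\xi=0$ if $\xi=0$. Let $\Gamma$ be the least nonnegative number such that

$$\|\theta^*\|-\|\theta^*+v\|+\tfrac12\|v\|\le\Gamma\|Av\|_2\quad\text{for all }v,$$

and let $\Gamma=\infty$ if there is none. The quantity $\Gamma^2$ plays the role of the effective sparsity.

**Theorem 3.7.** Let $P=\lambda\|\cdot\|$ with $\lambda>0$ and $\lambda\ge8\lambda_\xi$. Let $\hat\theta$ be a $(\lambda/8,\delta)$-solution. Then

$$\lambda\|\hat\theta-\theta^*\|\le4W,\qquad|r(\hat\theta)-\bar\sigma|\le W,\qquad\|A(\hat\theta-\theta^*)\|_2^2\le2\bar\sigma W+W^2$$

with $W=\frac32\lambda\|\theta^*\|+\delta F(0)$. If $\lambda\Gamma\le1/2$, these bounds also hold with $W=8\bar\sigma\lambda^2\Gamma^2+4\delta F(0)$.

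For Gaussian noise of any variance, concentration gives $\lambda_\xi\le2(w+b\sqrt{2\log(1/p)})/\sqrt n$ with probability at least $1-p-e^{-n/8}$. Take $\lambda$ to be eight times this bound. Then $\lambda/8\ge\lambda_{\rm piv}$, so Theorem 3.5 supplies $\hat\theta$ with $\tilde O(nd)$ operations and $\tilde O(n)$ calls.

For example, take the $\ell_1$ norm and columns of length at most $\sqrt n$. Let $\theta^*$ have support $S$ of size $s$. The compatibility condition asks that $\phi\|v_S\|_1\le\sqrt s\|Av\|_2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$, and it gives $\Gamma\le3\sqrt s/(2\phi)$. If $n\ge Cs\log(2d/p)/\phi^2$ and $\delta$ is small, the squared prediction error is $O(\bar\sigma^2s\log(2d/p)/(n\phi^2))$. Neither $s$ nor $\phi$ enters the algorithm or its cost.

## 4 Extension to Lipschitz Losses

We now consider

$$F(\theta)=\frac1n\sum_{i=1}^n\varphi_i(x_i^\top\theta)+P(\theta).\tag{4.1}$$

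Each $\varphi_i$ is nonnegative, convex and 1-Lipschitz, and its values and proximal map cost $O(1)$ operations. Absolute, quantile and hinge losses are examples. These losses are not rotation invariant, so we subsample rows instead of mixing them. This requires an assumption.

**Assumption 4.1.** A number $\rho$ is known such that $\mathbb E\|\sum_{i\in I}\omega_ix_i\|_*\le\rho\sqrt{|I|}$ for every $I\subseteq\{1,\dots,n\}$, where the $\omega_i$ are independent uniform signs.

**Theorem 4.2.** Under Assumption 4.1, a $(\gamma,\delta)$-solution of (4.1) can be found with probability at least $1-p$. This takes $\tilde O(nd+d\rho^2/\gamma^2)$ operations and $\tilde O(1+\rho^2/\gamma^2)$ calls to a penalty oracle whose accuracy is $\gamma$ divided by a polylogarithmic factor.

**Proposition 4.3.** Let the rows be i.i.d. $N(0,\Sigma)$ with $\Sigma$ arbitrary, and let $w_\Sigma=\mathbb E\|x_1\|_*$. For any fixed norm, Assumption 4.1 holds with probability at least $1-p$ for $\rho=w_\Sigma\big(1+\sqrt{\pi\log(2n/p)}\big)$.

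For such designs, $\mathbb E\lambda_{\rm piv}=w_\Sigma\,\mathbb E\|g\|_2/n\asymp w_\Sigma/\sqrt n$. A tolerance of $\varepsilon w_\Sigma/\sqrt n$ therefore again costs $\tilde O(nd/\varepsilon^2)$ operations and $\tilde O(n/\varepsilon^2)$ calls.

## 5 Examples and Limitations

To obtain total running times, we implement the oracle by standard means.

**Proposition 5.1.** (a) For the $\ell_1$ norm and $P=\lambda\|\cdot\|_1$, an exact oracle costs $O(d\log 2d)$ operations.

(b) Let $\|\cdot\|$ be the $\ell_1$ norm, a sum of Euclidean norms over disjoint groups, or the nuclear norm. Let $P$ be $M$-Lipschitz in this norm. Then accuracy $\zeta$ takes $O(1+M^2\log(2d)/\zeta^2)$ iterations. Each iteration uses one subgradient of $P$ and $O(d)$ operations, plus one singular value decomposition and one matrix product for the nuclear norm.

This gives the following total costs.

| Penalty | Condition | Guarantee | Time |
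|---|---|---|---|
| SQRT-Lasso | $\lambda\ge\lambda_{\rm piv}$ | $\gamma=\varepsilon\lambda$ | $\tilde O(nd/\varepsilon^2)$ |
| Group SQRT-Lasso | $\lambda\ge\lambda_{\rm piv}$ | $\gamma=\varepsilon\lambda$ | $\tilde O(nd/\varepsilon^4)$ |
| Slope or fused Lasso, weights $O(\sqrt{\log(2d)/n})$ | columns of length at most $\sqrt n$ | $\gamma=\varepsilon/\sqrt n$ in the $\ell_1$ norm | $\tilde O(nd/\varepsilon^4)$ |
| Nuclear norm on $k\times k$ matrices, $d=k^2$ | $b\le1$, $n\ge k$, $\lambda\ge\sqrt{k/n}$ | $\gamma=\varepsilon\lambda$ | $\tilde O(nd/\varepsilon^4)$ |
| Atomic norm of signed spanning trees of a connected simple graph with $d$ edges | $\lambda\ge\lambda_{\rm piv}$ | factor $1+\varepsilon$ | $\tilde O(nd/\varepsilon^2)$ |

For the nuclear norm, $b\le1$ is the analogue of column normalization, and a net argument gives $w\le C\sqrt k$. There are then $\tilde O(n/(k\varepsilon^2))$ calls, each of cost $\tilde O(k^3/\varepsilon^2)$ if a decomposition is counted as $O(k^3)$. The last row uses Corollary 3.6 and a maximum spanning tree algorithm.

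Three limitations remain.

(I) The dependence on $1/\varepsilon$ is polynomial. We do not recover the linear convergence to the exact minimizer that Li et al. (2016) prove under their assumptions. A polylogarithmic dependence for all designs would solve all polynomially conditioned linear systems in nearly linear time.

(II) We do not know whether Theorem 4.2 holds for every design with $w$ in place of $\rho$.

(III) The logarithmic factors are large, and we report no experiments.

## A Intermediate Results for Theorems 3.4, 3.5 and 4.2

We first isolate the properties of a coarsening that the cycle needs. Let $R$ bound the diameter of $\operatorname{dom}\Psi$, and let all models be convex and differentiable.

Call a coarsening $\tilde f$ of a level-$\ell$ model $f$ at $z$ *$\eta$-accurate* if $\tilde f(z)=f(z)$ and, whenever $\|v\|\le t_\ell R/2$,

$$f(z+v)\le\tilde f(z+v)+t_\ell\eta,\tag{A.1}$$

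$$\tilde f(z+q^{-2}v)-f(z)\le q^{-2}\big(f(z+v)-f(z)\big)+t_\ell\eta.\tag{A.2}$$

To absorb $\Psi$, we append one coordinate to the variable, let $\mathcal K$ be the epigraph of $\Psi$, and add the new coordinate to every model. An oracle answer $v$ becomes $(v,\Psi(v))$. The new coordinate cancels in (A.1) and (A.2), and it does not affect the iterates in $\mathbb R^d$.

A call at level $\ell$ then works on $\mathcal C=c+t_\ell\mathcal K$. Its *gap* at $z$ is $f(z)-\inf_{\mathcal C}f$, which is finite. At level $L$, the gap bounds the error in minimizing the original $f+\Psi$.

**Lemma A.1.** Suppose that all coarsenings are $\eta$-accurate, that level-0 models are affine, and that $\mathrm{Lin}$ has error at most $\chi$. Then $j$ cycles reduce an initial gap $G_0$ to at most

$$e^{-j/(L+2)}G_0+(L+2)(\chi+4L\eta).$$

*Proof.* We show by induction that a level-$\ell$ call returns a point of $\mathcal C$ and turns a gap $G$ into at most $(1-\kappa_\ell)G+E_\ell$. At level $0$ this holds with $\kappa_0=1$ and $E_0=t_0\chi$.

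Consider one recursive call, made from $z\in\mathcal C$ with gap $G$. Its domain $\mathcal C'=(\mathcal C+z)/2$ satisfies $z\in\mathcal C'\subseteq\mathcal C$. For $u\in\mathcal C$, let $v=(u-z)/2$. Then $z+q^{-2}v\in\mathcal C'$, and convexity gives $f(z+v)-f(z)\le(f(u)-f(z))/2$. By (A.2), the gap of $\tilde f$ at $z$ on $\mathcal C'$ is at least $G/(2q^2)-t_\ell\eta$.

Let $z'$ be the output of this call, and put $a=\kappa_{\ell-1}/q^2\le1$. By (A.1) and the induction hypothesis,

$$f(z')\le\tilde f(z')+t_\ell\eta\le f(z)-\tfrac a2G+E_{\ell-1}+2t_\ell\eta .$$

Applying this twice proves the claim with

$$\kappa_\ell=1-(1-a/2)^2=a-a^2/4,\qquad E_\ell=2E_{\ell-1}+4t_\ell\eta .$$

The second recursion reads $E_\ell/t_\ell=E_{\ell-1}/t_{\ell-1}+4\eta$, so $E_L=\chi+4L\eta$. The first gives

$$\frac1{\kappa_\ell}=\frac1a+\frac1{4-a}\le\frac{q^2}{\kappa_{\ell-1}}+\frac13 .$$

Hence $1/\kappa_L\le q^{2L}(1+L/3)\le L+2$. Iterating the level-$L$ bound $j$ times finishes the proof. ∎

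Next, we show that solving problems on balls yields the global guarantee.

**Lemma A.2.** For any convex $F\ge0$ with $0<F(0)<\infty$, Algorithm 2 returns a $(\gamma,\delta)$-solution.

*Proof.* Let $\mathcal D(\theta,R)=F(\theta)-\inf_{\|u-\theta\|\le R}F(u)$. We claim that $\mathcal D(\theta_k,R_k)\le\gamma_kR_k$. This holds for $k=0$ because $\gamma_0R_0=F(0)$.

If stage $k$ rejects $\theta'$, then $\mathcal D(\theta_k,R_k)\le\gamma_{k-1}R_k+\nu R_k=\gamma_kR_k$. If it accepts, the ball of radius $R_k$ around $\theta_k$ lies in the ball of radius $R_{k-1}=2R_k$ around $\theta_{k-1}$. Therefore

$$\mathcal D(\theta_k,R_k)\le\mathcal D(\theta_{k-1},R_{k-1})-\gamma_{k-1}R_k\le\gamma_{k-1}R_k .$$

Thus $\mathcal D(\hat\theta,R_N)\le\gamma R_N\le\delta F(0)$, which covers all $\theta$ within distance $R_N$ of $\hat\theta$. For any other $\theta$, convexity on the segment from $\hat\theta$ to $\theta$ gives

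$$F(\hat\theta)-F(\theta)\le\frac{\|\theta-\hat\theta\|}{R_N}\mathcal D(\hat\theta,R_N)\le\gamma\|\theta-\hat\theta\|.\qquad∎$$

## B Proof of Lemma 3.3

Pad $A$ with zero rows so that their number is a power of two. The sketch is $S=m^{-1/2}HD$. Here $D$ is diagonal with independent uniform signs, and $H$ consists of $m$ independent uniformly chosen rows of the $\pm1$ Walsh–Hadamard matrix. The fast transform computes $SA$ in $O(nd\log 2n)$ operations. We use the following result.

**Theorem B.1** (Oymak et al., 2018a, Theorem 3.3). Let $T\subset\mathbb R^n$ have radius $r_T=\sup_{x\in T}\|x\|_2$ and Gaussian width $w_T$, and let $u,\epsilon>0$. If $m\ge C(1+u)^2\log^4(n)\max\{1,w_T^2/r_T^2\}/\epsilon^2$, then with probability at least $1-2e^{-u}$,

$$\sup_{x\in T}\big|\|Sx\|_2^2-\|x\|_2^2\big|\le\max\{\epsilon,\epsilon^2\}\,r_T^2 .$$

Condition (3.1) is trivial when $B_\ell=A$. It holds for $\ell=0$ because $\tau/t_0=2^L\tau\ge b^2$.

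Fix another level, and put $\tau_\ell=\tau/t_\ell$ and $a=\sqrt{\beta\tau_\ell}$. Let $T=\{Av:\|v\|\le1\}$. Start from the radius of $T$ and halve it until it is at most $\sqrt{\tau_\ell}$. This gives $O(\log(2+b^2/\tau))$ radii $s$, all at most $2w$.

For each of these radii, the set $T\cap\{\|x\|_2\le s\}$ has radius $s$ and width at most $w$. Apply Theorem B.1 to it with $\epsilon=a/s$. By the choice of $m_\ell$, with probability at least $1-p/L$ the deviation on every such set is at most $\max\{as,a^2\}$.

Each $x\in T$ lies in one of these sets with $s\le\max\{2\|x\|_2,\sqrt{\tau_\ell}\}$. Its deviation is therefore at most $\max\{2a\|x\|_2,\tau_\ell\}\le\beta\|x\|_2^2+\tau_\ell$. Homogeneity and a union bound over levels give (3.1). ∎

## C Proof of Theorem 3.4

Apply (3.1) at levels $\ell$ and $\ell-1$, whose tolerances are $\tau_\ell=\tau/t_\ell$ and $2\tau_\ell$. This gives

$$\|B_\ell v\|_2^2\le q\|B_{\ell-1}v\|_2^2+3q\tau_\ell\|v\|^2,$$

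and the same inequality with $B_\ell$ and $B_{\ell-1}$ exchanged. Let $Q_\ell(v)=q^{L-\ell}\|B_\ell v\|_2^2$. Since $q^{L+1}<2$,

$$Q_\ell(v)\le Q_{\ell-1}(v)+6\tau_\ell\|v\|^2,\qquad Q_{\ell-1}(v)\le q^2Q_\ell(v)+6\tau_\ell\|v\|^2.\tag{C.1}$$

A level-$\ell$ model satisfies $f(z+v)=f(z)+\langle\nabla f(z),v\rangle+Q_\ell(v)/2$. For $\|v\|\le t_\ell R/2$, we have $3\tau_\ell\|v\|^2\le t_\ell\tau R^2$. So the first inequality in (C.1) gives (A.1) with $\eta=\tau R^2$. The second gives

$$\tilde f(z+q^{-2}v)-f(z)=\frac{\langle\nabla f(z),v\rangle}{q^2}+\frac{Q_{\ell-1}(v)}{2q^4}\le\frac{f(z+v)-f(z)}{q^2}+t_\ell\eta,$$

which is (A.2).

On $\operatorname{dom}\Psi$, the function $f$ exceeds its linearization at $z_0$ by between $0$ and $b^2R^2/2$. Hence the starting point has gap at most $b^2R^2/2+\chi$. Moreover, $4L(L+2)\eta=\alpha R^2/2$. Lemma A.1 now bounds the final gap by $\alpha R^2+(L+3)\chi$.

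It remains to count operations. One cycle makes $1/t_\ell$ calls at level $\ell$. For $0<\ell<L$, each call computes two gradients at cost $O(m_\ell d)$, and $m_\ell/t_\ell\le\tilde O(w^2/\alpha)+2^L$. Level $L$ costs $O(nd)$. Level $0$ makes $2^L$ oracle calls, and $2^L=\tilde O(1+b^2/\alpha)$ by the minimality of $L$. The numbers of levels and cycles are polylogarithmic, and $b\le2w$. ∎

## D Proofs of Theorem 3.5 and Corollary 3.6

Assume that the sketches for $\alpha=\nu^2/72$ are faithful. This event does not involve $y$ or $P$.

**Step 1: a fixed scale.** Consider a ball of radius $R$ around $c\in\operatorname{dom}P$, and let $\mu=\nu R/3$. Let $V(\sigma)$ be the infimum of $J(\cdot,\sigma)$ over the ball. It is finite and convex on $(0,\infty)$.

For $\sigma\ge\mu$, minimizing $\sigma J(\cdot,\sigma)$ over the ball is an instance of (2.1). Here $\Psi$ is $\sigma P$ restricted to the ball, whose diameter is $2R$. Calling the penalty oracle at $g/\sigma$, with accuracy $\zeta=\nu/(6(L+3))$, implements $\mathrm{Lin}(g)$ with error $\sigma\zeta R$. The error in Theorem 3.4 is then at most $\mu^2/2+\sigma\mu/2\le\sigma\mu$. We obtain a point $\theta_\sigma$ with

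$$V(\sigma)\le\hat V(\sigma):=J(\theta_\sigma,\sigma)\le V(\sigma)+\mu .$$

**Step 2: the search.** Let $\sigma^*$ minimize $V$ on $[\mu,\ \mu+r(c)+bR]$. This interval contains $\max\{\mu,r(\theta)\}$ for every $\theta$ in the ball. Hence $V(\sigma^*)\le\inf_{\rm ball}F+\mu/2$.

Evaluate $\hat V$ at the two trisection points, and discard the outer third next to the point with the larger value. Repeat until the interval has length at most $\mu$, then evaluate its right endpoint. Return the point $\theta_\sigma$ with the least value seen.

Suppose that $\sigma^*$ is never discarded. Since $V(\sigma)-\sigma/2$ is nonincreasing, the last evaluation is at most $V(\sigma^*)+3\mu/2$.

Otherwise, consider the round that discards $\sigma^*$. By symmetry, we may assume that the trisection points satisfy $\sigma_1<\sigma_2\le\sigma^*$ and $\hat V(\sigma_1)\le\hat V(\sigma_2)$. Then $V(\sigma_2)-V(\sigma_1)\ge-\mu$ and $\sigma^*-\sigma_2\le\sigma_2-\sigma_1$. Convexity gives $V(\sigma^*)\ge V(\sigma_2)-\mu$, so $\hat V(\sigma_2)\le V(\sigma^*)+2\mu$.

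In both cases, the returned point satisfies $F\le J\le\inf_{\rm ball}F+\nu R$.

**Step 3: the path.** By Lemma A.2, the output is a $(\gamma,\delta)$-solution. Along the path, $r(c)\le F(0)$ and $R\ge R_N$. Each search therefore has $O(N+\log(2+b/\nu))$ rounds. Since $\alpha=\gamma^2/(288N^2)$ and $w^2=n\lambda_{\rm piv}^2$, Theorem 3.4 gives the stated costs. This proves Theorem 3.5. ∎

**Proof of Corollary 3.6.** We use balls centered at $0$, with $\nu=\varepsilon\lambda/4$. Let $u$ maximize $\langle g,\cdot\rangle$ over the unit ball to within $\zeta$. Return $-Ru$ if $\langle g,u\rangle>\lambda$, and $0$ otherwise. This is a penalty oracle of accuracy $\zeta$, even if the answer $-Ru$ is charged the penalty $\lambda R$.

We carry these charges in the epigraph coordinate of Appendix A and use them in place of $P$ in $\hat V$. Lemma A.1 bounds this larger value too, so the norm is never evaluated.

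Let $\bar\theta$ minimize $F$, with value $F^*$, and set $U_0=F(0)$. Let $U_k$ be the value returned by Step 2 on the ball of radius $U_{k-1}/\lambda$. This ball contains $\bar\theta$, so

$$F^*\le U_k\le F^*+\varepsilon U_{k-1}/4 .$$

Hence $U_k\le(1+\varepsilon/3)F^*+\varepsilon4^{-k}F(0)$. Also $F(0)\le r(\bar\theta)+b\|\bar\theta\|\le(1+b/\lambda)F^*$. Thus $O(\log(2+b/\lambda))$ balls suffice, and each search has logarithmically many rounds. The costs follow from Theorem 3.4 and $w/\lambda\le\sqrt n$. ∎

## E Proof of Theorem 3.7

We follow the standard basic inequality argument. Let $\Delta=\hat\theta-\theta^*$ and $\hat\sigma=r(\hat\theta)$, and set

$$W_0=\lambda\big(\|\theta^*\|-\|\hat\theta\|+\tfrac12\|\Delta\|\big)+\delta F(0).$$

Convexity of $r$ gives $\hat\sigma-\bar\sigma\ge-\lambda_\xi\|\Delta\|$. Combining this with Definition 3.1 at $\theta=\theta^*$ yields

$$0\le\hat\sigma-\bar\sigma+\lambda_\xi\|\Delta\|\le W_0-\tfrac\lambda4\|\Delta\| .$$

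Hence $\lambda\|\Delta\|\le4W_0$ and $|\hat\sigma-\bar\sigma|\le W_0$. Expanding $\hat\sigma^2=\|\xi/\sqrt n-A\Delta\|_2^2$ gives

$$\|A\Delta\|_2^2\le(\hat\sigma-\bar\sigma)^2+2\bar\sigma\big(\hat\sigma-\bar\sigma+\lambda_\xi\|\Delta\|\big)\le W_0^2+2\bar\sigma W_0 .$$

It remains to bound $W_0$. The triangle inequality gives $W_0\le\frac32\lambda\|\theta^*\|+\delta F(0)$. If $\lambda\Gamma\le1/2$, then

$$W_0\le\lambda\Gamma\big(W_0+\sqrt{2\bar\sigma W_0}\big)+\delta F(0)\le\tfrac34W_0+2\bar\sigma\lambda^2\Gamma^2+\delta F(0).\qquad∎$$

## F Proof of Theorem 4.2

We first bound the error caused by keeping one term from each pair of terms. The argument adapts the localization of Srebro et al. (2010). We localize by the size of the derivatives instead of the size of the loss.

Let $m$ be even, and let $i_1,\dots,i_m$ be row indices, possibly repeated. Let $D_1,\dots,D_m$ be convex functions on $\mathbb R$ with $h$-Lipschitz derivatives and $D_j(0)=D_j'(0)=0$. Set $c_0=(1-1/q)/2=1/(8L+2)$ and

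$$D_j^+=D_j+\frac{c_0}h(D_j')^2,\qquad s_j=x_{i_j}^\top v,\qquad G(v)^2=\sum_jD_j'(s_j)^2 .$$

Let $\omega_1,\omega_3,\dots$ be independent uniform signs, and let $\omega_{2j}=-\omega_{2j-1}$.

**Lemma F.1.** Let Assumption 4.1 hold, let $R'>0$, and put $\Lambda=C\log^4(2nm/p')$. With probability at least $1-p'$, for all $\|v\|\le R'$ and for both $Y=D$ and $Y=D^+$,

$$\Big|\sum_j\omega_jY_j(s_j)\Big|\le\frac{c_0}hG(v)^2+\eta',\qquad\text{where }\eta'=\frac{\Lambda h\rho^2R'^2}{c_0}.$$

*Proof.* Write $B=\rho R'$. By Assumption 4.1 for singletons, the functions $i\mapsto x_i^\top v$ with $\|v\|\le R'$ are bounded by $B$. If they shatter a set $I$ with margin $a$, averaging over sign patterns gives $a|I|\le B\sqrt{|I|}$. Their fat-shattering dimension at margin $a$ is therefore at most $B^2/a^2$.

We use Theorem 12.8 of Anthony and Bartlett (1999) in the following form. Suppose that a class of $[-B,B]$-valued functions on $n$ points has fat-shattering dimension at most $k$ at margin $a/4$, where $k\ge1$ and $a\le2B$. Then it has a sup-norm $a$-cover of log-cardinality at most $Ck\log^2(4nB/a)$. For our class this is at most $C(B/a)^2\log^2(4nB/a)$.

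Fix $\bar G$, and consider the set of $v$ with $\|v\|\le R'$ and $G(v)\le\bar G$. It contains $0$, and it has covers of the same size with centers inside it, at twice the radius. Since $D_j'$ is monotone and $h$-Lipschitz,

$$|Y_j(s)-Y_j(s')|\le\tfrac32\big(|D_j'(s)|+|D_j'(s')|\big)|s-s'| .$$

For $v,v'$ in this set, the vectors $(Y_j(s_j))_j$ therefore differ by at most $3\bar G\|X(v-v')\|_\infty$ in Euclidean norm.

Chain from $0$ over dyadic scales $a$ between $B$ and $B/\sqrt m$. By Hoeffding's inequality and a union bound over links, each of the $O(\log m)$ scales contributes at most $C\bar GB\log(2nm/p')$. By Cauchy–Schwarz, the remainder contributes at most $C\bar GB$. The supremum over the set is thus at most $C\bar GB\log^2(2nm/p')$.

The union bound can also cover the $O(\log m)$ dyadic values of $\bar G$ from $hB$ to $2hB\sqrt m$. Since $G(v)\le hB\sqrt m$, we obtain the bound $CB(G(v)+hB)\log^2(2nm/p')$ for every $v$. The arithmetic–geometric mean inequality finishes the proof. ∎

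By Lemma A.2, it now suffices to minimize (4.1) on a ball of radius $R$ to within $\mu=\nu R$. Let $\Psi$ be $P$ restricted to this ball, whose diameter is $2R$.

**Step 1: the models.** Replace each $\varphi_i$ by its Moreau envelope with parameter $\mu$. The envelope lies between $\varphi_i-\mu/2$ and $\varphi_i$, and its derivative is $(1/\mu)$-Lipschitz.

The depth $L$ is chosen in Step 3, and $t_\ell$ and $q$ are as before. Let $\bar n$ be the least power of two with $\bar n\ge\max\{n,2^L\}$. Repeat each loss $\lfloor\bar n/n\rfloor$ times, divide its weight accordingly, and pad with zero terms. The smoothed loss is then a sum of $\bar n$ terms whose derivatives are $2/(\mu\bar n)$-Lipschitz.

For $\ell\ge1$, a level-$\ell$ model is an affine function plus $\bar nt_\ell$ convex terms $\psi_j(x_{i_j}^\top\theta)$. Each $\psi_j'$ is Lipschitz with constant

$$h_\ell=(2q)^{L-\ell}\frac2{\mu\bar n}\le\frac4{\mu\bar nt_\ell}.$$

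To coarsen at $z$, let $z_j=x_{i_j}^\top z$ and $D_j(s)=\psi_j(z_j+s)-\psi_j(z_j)-\psi_j'(z_j)s$. For $\ell\ge2$, draw fresh paired signs and set

$$\tilde f(z+v)=f(z)+\langle\nabla f(z),v\rangle+\frac1q\sum_j(1+\omega_j)D_j(qs_j).$$

Half of the terms vanish, so this is a level-$(\ell-1)$ model. For $\ell=1$, let $\tilde f$ be the linearization of $f$ at $z$.

Up to an affine function, every term is a shifted and rescaled Moreau envelope. A gradient or a coarsening at level $\ell$ therefore costs $O(\bar nt_\ell d)$ operations.

**Step 2: accuracy.** Write $h=h_\ell$. Convexity and smoothness give $sD_j'(s)\ge D_j(s)+D_j'(s)^2/(2h)$. Together with $D_j(qs)\ge D_j(s)+(q-1)sD_j'(s)$, this yields

$$D_j(qs)/q\ge D_j^+(s).\tag{F.1}$$

For $\ell\ge2$, condition on the past and apply Lemma F.1 with $R'=t_\ell R$. Since $1+\omega_j\ge0$,

$$\frac1q\sum_j(1+\omega_j)D_j(qs_j)\ge\sum_j(1+\omega_j)D_j^+(s_j)\ge\sum_jD_j(s_j)-\eta' .$$

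This is (A.1) with error $\eta'$. Applying the lemma and (F.1) at $v/q$ gives

$$\sum_j(1+\omega_j)D_j(s_j/q)\le\sum_jD_j^+(s_j/q)+\eta'\le\frac1q\sum_jD_j(s_j)+\eta' .$$

Dividing by $q$ and adding $q^{-2}\langle\nabla f(z),v\rangle$ gives (A.2) with error $\eta'$. Moreover, $\eta'\le t_\ell\eta$ for

$$\eta=\frac{4\Lambda\rho^2}{c_02^L\nu^2}\,\mu,$$

where $\Lambda\geq1$ is evaluated at $m=\bar n$.

For $\ell=1$, (A.2) holds with no error by convexity. The error in (A.1) is at most $\bar nt_1h_1(\rho t_1R)^2/2\le t_1\eta$. Thus every coarsening is $\eta$-accurate.

**Step 3: parameters.** The starting point has gap at most $2\rho^2R^2/\mu+\zeta R=2(\rho/\nu)^2\mu+\zeta R$. Take $\zeta=\nu/(4(L+3))$, and run $j=\lceil(L+2)\log(1+16\rho^2/\nu^2)\rceil$ cycles. Set $p'=p/(Nj2^{L+1})$, which covers all coarsenings on the path by a union bound.

Choose the least $L\ge1$ such that $4L(L+2)\eta\le\mu/8$. The quantities $1/c_0$ and $\Lambda$ are polynomial in $L$ and in logarithms of the other parameters, so $2^L=\tilde O(1+\rho^2/\nu^2)$.

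By Lemma A.1, the smoothed problem is solved to within $\mu/8+\mu/8+\mu/4$. Smoothing adds at most $\mu/2$, for a total of $\mu$. Each cycle costs $O(L\bar nd)$ operations and $2^L$ calls. Since $\nu=\gamma/(2N)$, the theorem follows. ∎

## G Proofs of Propositions 4.3 and 5.1

**Proof of Proposition 4.3.** Write $x_i=\Sigma^{1/2}g_i$ with $g_i$ standard Gaussian. Let $b_\Sigma=\max_{\|v\|\le1}\|\Sigma^{1/2}v\|_2\le\sqrt{\pi/2}\,w_\Sigma$.

For fixed $I$, the quantity $\mathbb E_\omega\|\sum_{i\in I}\omega_ix_i\|_*$ has mean $w_\Sigma\sqrt{|I|}$. It is $b_\Sigma$-Lipschitz in $(g_i)$, because $\mathbb E_\omega\|\sum_i\omega_iu_i\|_2\le(\sum_i\|u_i\|_2^2)^{1/2}$. By Gaussian concentration, it exceeds its mean by $b_\Sigma\sqrt{2|I|\log(2n/p)}$ with probability at most $(p/(2n))^{|I|}$. These probabilities sum to at most $p$ over nonempty $I$. ∎

**Proof of Proposition 5.1.** (a) Starting from $c_j$, the convex function $g_jv_j+\lambda|v_j|$ decreases along at most two linear pieces, the steeper one first. Sort all such pieces by slope and spend the budget $R$ greedily.

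(b) We use composite dual averaging (Xiao, 2010). Let $\Phi(a)=\log\sum_j\cosh\sigma_j(a)$, where the $\sigma_j(a)$ are the absolute entries, the group norms or the singular values of $a$. The function $\Phi$ is convex, 1-Lipschitz and 1-smooth in $\|\cdot\|_*$. This follows by differentiation in the first two cases, and from Nesterov (2007), applied to the symmetric dilation, in the third. Also $\Phi(a)-\Phi(0)\ge\|a\|_*-\log 2d$.

Fix a step size $h$ and let $a_0=0$. For $t=1,\dots,T$, set

$$\Delta_t=-R\nabla\Phi\big(h(a_{t-1}+g)\big),\qquad u_t\in\partial P(c+\Delta_t),\qquad a_t=a_{t-1}+g+u_t .$$

Using convexity for the increment $g$ and smoothness for the increment $u_t$, we get

$$\langle g+u_t,\Delta_t\rangle\le\frac Rh\big(\Phi(ha_{t-1})-\Phi(ha_t)\big)+\frac{hRM^2}2 .$$

Summing shows that $\sum_t\langle g+u_t,\Delta_t-\Delta\rangle\le R\log(2d)/h+ThRM^2/2$ whenever $\|\Delta\|\le R$. With the best $h$, the average of the points $c+\Delta_t$ has error at most $RM\sqrt{2\log(2d)/T}$. ∎
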